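# Optimal Navigation in Glassy Gridworlds: A Map Restores a Nonzero Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Below the glass temperature $T_g$, a particle driven through a random trap landscape has zero asymptotic velocity. We ask whether this remains true when the force is oriented by an agent who has a map of the traps. We consider independent, identically distributed depths on the infinite lattice $\mathbb Z^D$, $D\ge2$. We prove that the optimal mean first-passage time grows linearly with distance, in probability and at a deterministic rate, if the depths have a finite $D$th moment. Otherwise it is infinite. This criterion holds at every positive temperature and every nonzero force $F$. For exponentially distributed depths, the optimal velocity therefore stays positive below $T_g$, whereas every agent with a bounded sensor range has zero velocity. The transition survives in the response: at fixed $T<T_g$ and weak force, the optimal velocity is $F^{1+D(T_g/T-1)}$ up to constant factors. For traps of a single depth and bounded bias, we obtain upper and lower bounds on the velocity that are uniform in the concentration and the depth.

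---

***Introduction—*** Transport in a disordered energy landscape is often controlled by its rarest features. In the random trap model with exponentially distributed depths, the mean residence time diverges below a temperature $T_g$. Diffusion then becomes anomalous, and a constant force no longer produces a positive velocity [1–3]. Transport can be accelerated by modifying the medium, for instance by removing the deepest trap [4]. Here we leave the medium and the strength of the force unchanged, and control only the direction of the force.

Bilaï Biloa and Pierre-Louis recently formulated this control problem as a gridworld with traps of a single depth [5]. On a finite lattice, they measured how knowledge of the trap positions changes the optimal policy. At weak force, they found the largest change at concentration $c=1/(R+1)$, where $R$ is the trap strength. They also observed that an agent without this knowledge is slowed by the averaged residence time $1-c+cR$. In a glassy landscape that average is infinite, which raises our question: *is an agent with a map still stuck?*

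The two limits of their model suggest opposite answers. At infinite force, navigation is a minimal path problem, where the travel time is linear in the distance without any moment condition [6,7]. In the weak-force expansion [5,8], the leading term is the first-passage time without force, which the deepest traps dominate. At finite force, noise makes it impossible to avoid any trap with certainty. Related homogenization theorems concern unbounded controls under polynomial moment conditions [9], or bounded potentials in one dimension [10], and do not cover this situation.

We give a necessary and sufficient condition for a positive optimal velocity. We then determine the order of this velocity in the glass phase, and bound it for the traps of Ref. [5]. The mechanism is that feedback screens each trap over a length $k_BT/F$. A trap of depth $\Delta E$ then acts as an obstacle with a radius of order $\Delta E/F$.

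Obstacles with random radii cover space when their mean volume is infinite [11]. When it is finite, their complement percolates at low density [12,13]. We need more than percolation, and we prove that vacant paths have linear length under the same minimal assumption. The longer proofs are in the Supplemental Material (SM).

***Model—*** Each site $z\in\mathbb Z^D$, $D\ge2$, has a finite depth $\Delta E_z\ge0$. The depths are independent and identically distributed, with probability $\mathbb P$ and average $\langle\cdot\rangle$. With $d$ the lattice constant, set
$$\tau_z=e^{\Delta E_z/k_BT},\qquad \epsilon=\frac{Fd}{2k_BT}>0 .$$
Let $\mathcal A=\{\pm u_1,\dots,\pm u_D\}$ be the unit lattice vectors. As in Ref. [5], the action $a\in\mathcal A$ gives the hop $z\to z+u$ a rate proportional to $e^{\epsilon a\cdot u}/\tau_z$. We choose the time unit so that the mean residence time at $z$ is $\tau_z$. The successive positions $X_n$ have hop probabilities
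$$p(u|a)=e^{\epsilon a\cdot u}/Z,\qquad Z=2\cosh\epsilon+2D-2 . \tag{1}$$
The mean hop is $va$, where $v=2\sinh\epsilon/Z<1$.

The optimal mean first-passage time (MFPT) from $x$ to $y$ in a given landscape is
$$\mathcal T(x,y)=\inf\ \mathrm E_x\sum_{n<H_y}\tau_{X_n}, \tag{2}$$
where $H_y$ is the first $n$ with $X_n=y$. The infimum runs over all policies, which may use the whole landscape, the past and extra randomness. For nonnegative costs and finitely many actions, it satisfies the Bellman equation and is attained by a deterministic stationary policy [14]. It is thus the quantity optimized in Ref. [5]. Concatenating policies shows that $\mathcal T$ obeys the triangle inequality.

A policy has *range* $\varrho$ if it uses the landscape only through the depths within distance $\varrho$ of the sites visited so far. It may remember all of them.

We write $|x|$ for the $\ell^1$ norm. We fix an arbitrary $\epsilon_0$ and assume $\epsilon\le\epsilon_0$. Unless stated otherwise, constants $C$ depend only on $D$ and $\epsilon_0$. They may change from line to line, and $\asymp$ means equality up to such factors. The screening length is the even integer
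$$\ell=2\lceil1/\epsilon\rceil,\qquad\text{and we set}\qquad \kappa=v\ell\asymp1 .$$

***Optimal velocity—*** Our first result decides when the optimal motion is ballistic.

**Theorem 1.** *Let $F>0$ and $T>0$ be arbitrary.*

*(a) If $\langle\Delta E^D\rangle<\infty$, there is a deterministic norm $\mu$ on $\mathbb R^D$ such that $\mathcal T(x,0)/\mu(x)\to1$ in probability as $|x|\to\infty$.*

*(b) If $\langle\Delta E^D\rangle=\infty$, then almost surely $\mathcal T(x,0)=\infty$ for all $x\ne0$.*

*(c) If $\langle\tau\rangle=\infty$, then for any policies of fixed finite range, the MFPT from $x$ to $0$ divided by $|x|$ tends to infinity in probability.*

An agent with only local information thus needs $\langle e^{\Delta E/k_BT}\rangle<\infty$. In the plane, an agent with a map needs only a finite variance of the depths.

In case (a), we call $V=1/\mu(u_1)$ the *optimal velocity*. By lattice symmetry $|x|/D\le V\mu(x)\le|x|$, so the direction affects only a bounded factor.

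***Screening—*** Assume $\langle\Delta E^D\rangle<\infty$. By the Borel–Cantelli lemma, almost surely $\ln\tau_z=o(|z|)$. We fix such a landscape and bound $\mathcal T$ by a minimal path problem.

Let $|\beta_i|\le v$. If the actions $\pm u_i$ are drawn with probabilities $(1\pm\beta_i/v)/2D$, then by Eq. (1) the hops $\pm u_i$ have probabilities $(1\pm\beta_i)/2D$. We first use this freedom to hold the particle near a site. The idea of imitating a reversible walk with exponentially decaying weights goes back to Ref. [15].

For integer $t$, define
$$f(t)=e^{-v|t+1/2|}+e^{-v|t-1/2|},\qquad \beta(t)=-\operatorname{sgn}(t)\tanh(v/2).$$
Then $f(t)[1\pm\beta(t)]=2e^{-v|t\pm1/2|}$ and $|\beta|\le v/2$. Let $m$ be the probability distribution proportional to $\prod_if(z_i)$, and define the *screened residence time* $w$ by
$$w(x)=\sum_zm(z-x)\,\tau_z,\qquad\text{where}\quad m(z)\asymp\ell^{-D}e^{-v|z|}. \tag{3}$$
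It is finite, grows subexponentially, and changes by at most a factor $C$ over a distance $\ell$.

The policy that uses $\beta_i=\beta(z_i-x_i)$ at site $z$ satisfies detailed balance with respect to $m(\cdot-x)$. An excursion from $x$ therefore visits $z$ on average $m(z-x)/m(0)$ times, and its mean duration is $w(x)/m(0)$. Its first hop is uniform, so
$$\mathcal T(x+u,x)\le2D\,w(x)/m(0),\qquad u\in\mathcal A. \tag{4}$$
Hence $\mathcal T$ is finite and grows subexponentially in each argument, and all sums below converge absolutely.

Equation (4) loses powers of $\ell$ because it requires exact hits. To recover them, we smooth the MFPT. Let $U=\mathcal T(\cdot,y)$ and $\bar U(x)=\sum_zm(z-x)U(z)$. By the triangle inequality,
$$|\bar U(x)-U(x)|\le A(x):=\sum_zm(z-x)\,[\mathcal T(x,z)+\mathcal T(z,x)]<\infty .$$
The field $A$ is stationary and does not depend on the target.

Write $\partial_iU(z)=U(z+u_i)-U(z-u_i)$, and let $\nabla^2$ be the lattice Laplacian. For every action, $U(z)\le\tau_z+\sum_up(u|a)U(z+u)$, including at $z=y$. Averaging over actions with $\beta_i=-v\operatorname{sgn}\partial_iU(z)$ gives
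$$v\sum_i|\partial_iU|\le2D\,\tau+\nabla^2U . \tag{5}$$
Stationarity of $m$ under the holding policy reads $\nabla^2m=\sum_i\partial_i[\beta(z_i)m]$. Multiply Eq. (5) by $m(\cdot-x)$ and sum by parts. Since $|\beta|\le v/2$, the Laplacian term is at most half of the left side. Therefore
$$\sum_i|\partial_i\bar U(x)|\le\sum_zm(z-x)\sum_i|\partial_iU(z)|\le4D\,w(x)/v .$$
A segment of length $\ell$ consists of $\ell/2$ double steps. For every nearest-neighbor path $j_0,\dots,j_n$, we conclude that
$$\mathcal T(\ell j_0,\ell j_n)\le C\ell^2\sum_{k<n}w(\ell j_k)+A(\ell j_0)+A(\ell j_n). \tag{6}$$

In the SM we construct paths of linear length along which $w$ stays bounded, and we prove a lower bound valid for every policy. To state the outcome, let $S_L$ be the sum of $\tau_z$ over a cube of side $L$. We call the cubes $\ell i+[0,\ell)^D$, $i\in\mathbb Z^D$, *cells*.

**Proposition.** *There is $\delta=\delta(D)>0$ such that the following holds whenever $\langle\Delta E^D\rangle<\infty$ and $\lambda>0$.*

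*(U) Let $r\in\{0,1,2,\dots\}$ be a function of the depths in one cell. If $\langle r^D\rangle\le\delta$ and $S_\ell\le\lambda e^{\kappa r/2}$ almost surely, then $1/V\le C\ell^{1-D}\lambda$.*

*(L) If $L\ge\ell$ is an integer and $\mathbb P(S_L<\lambda)\le\delta$, then $1/V\ge e^{-CL/\ell}\,\ell^{1-D}\lambda$.*

The natural choice of radius in (U) is
$$r=\lceil(2/\kappa)\ln_+(S_\ell/\lambda)\rceil . \tag{7}$$
Suppose that $\mathbb P(S_\ell>tb)\le C_0t^{-\theta}$ for all $t\ge1$, with $b,\theta>0$. Taking $\lambda=Mb$ gives $\mathbb P(r>k)\le C_0M^{-\theta}e^{-\theta\kappa k/2}$ for integers $k\ge0$. Then (U) applies for a large constant $M$, and
$$1/V\le C\,\ell^{1-D}b, \tag{8}$$
where $C$ also depends on $C_0$ and $\theta$.

***Response to the force—*** Take $\mathbb P(\Delta E>E)=e^{-E/k_BT_g}$. Then $\mathbb P(\tau>t)=t^{-\alpha}$ for $t\ge1$, with $\alpha=T/T_g$. Theorem 1(a) applies at every temperature, and Theorem 1(c) applies for $T\le T_g$.

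**Theorem 2.** *For exponential depths and $0<\epsilon\le\epsilon_0$, with constants that also depend on $\alpha$,*
$$V\asymp\begin{cases}\epsilon, & T>T_g,\\ \epsilon/\ln(2+1/\epsilon), & T=T_g,\\ \epsilon^{\,1+D(T_g/T-1)}, & T<T_g.\end{cases} \tag{9}$$

In the planar glass phase, this gives $V\asymp F^{2T_g/T-1}$. For an informed agent, $T_g$ is the temperature at which linear response fails.

*Proof.* Let $n=\ell^D$. Set $b=n$, $n\ln n$ or $n^{1/\alpha}$ in the three respective cases. We must show that $1/V\asymp\ell^{1-D}b$.

Markov's inequality gives $\mathbb P(S_\ell>s)\le n\langle\min(\tau,s)\rangle/s$. The truncated mean is at most $\alpha/(\alpha-1)$, $1+\ln s$ or $s^{1-\alpha}/(1-\alpha)$, respectively. Hence $\mathbb P(S_\ell>tb)\le C_0t^{-\min(\alpha,1/2)}$ for $t\ge1$, with $C_0$ independent of $n$. Equation (8) gives the upper bound on $1/V$.

For the lower bound, we check that $\mathbb P(S_\ell\ge b/2)\ge1/12$.

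- If $\alpha>1$, this follows from $\tau\ge1$.
- If $\alpha=1$, the sum of $\min(\tau_z,n)$ over a cell has mean $n(1+\ln n)$ and variance at most $2n^2$. The Paley–Zygmund inequality gives the claim.
- If $\alpha<1$, the largest $\tau_z$ in a cell exceeds $b$ with probability $1-(1-1/n)^n\ge1/2$.

A cube of side $M\ell$ contains $M^D$ independent cells, so $\mathbb P(S_{M\ell}<b/2)\le(11/12)^{M^D}$. Apply (L) with a large constant integer $M$. ∎

Equation (9) says that $\epsilon/V\asymp\langle\min(\tau,\tau_*)\rangle$, where $\mathbb P(\tau>\tau_*)=\ell^{-D}$. Up to constants, the map removes the traps that are rarer than one per screening volume.

***Traps of a single depth—*** We now return to the disorder of Ref. [5], where $\tau=R=e^{\Delta E/k_BT}$ with probability $c$ and $\tau=1$ otherwise. The parameter $\zeta=\epsilon\,c^{-1/D}$ compares the trap spacing with the screening length.

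**Theorem 3.** *For all $R\ge1$, $0<c\le1$ and $0<\epsilon\le\epsilon_0$,*
$$\frac1C\left(1+cR\,e^{-C\zeta}\right)\le\frac{\epsilon}{V}\le C\left(1+cR\,e^{-\zeta/C}\right). \tag{10}$$

*Proof.* Bound (L) with $L=\ell$ and $\lambda=\ell^D$ gives $\epsilon/V\ge1/C$. Next take $L=\max(\ell,\lceil(4/(\delta c))^{1/D}\rceil)$, so that $L/\ell\le C(1+\zeta)$. By Chebyshev's inequality, a cube of side $L$ has fewer than $cL^D/2$ traps with probability at most $\delta$. Bound (L) with $\lambda=cR\ell^D/2$ completes the left inequality.

Equation (8) with $b=\langle S_\ell\rangle$ and $C_0=\theta=1$ gives $\epsilon/V\le C(1+cR)$. This proves the right inequality when $\zeta$ is bounded.

For large $\zeta$, the number $J$ of traps in a cell has mean $\nu=c\ell^D\asymp\zeta^{-D}$, so $\nu\le1$ and $\langle J^D\rangle\le C\nu$. We can therefore choose an integer $r_0\ge\max(1,\zeta/C)$ such that $r=r_0J$ satisfies $\langle r^D\rangle\le\delta$. Then
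$$S_\ell\,e^{-\kappa r/2}\le\ell^D+RJe^{-\kappa r_0J/2}\le\ell^D+CRe^{-\kappa r_0/4}\le\ell^D+CR\,\nu\,e^{-\zeta/C}.$$
Apply (U) with $\lambda$ equal to the last expression. ∎

The trap terms in Eq. (10) have the form
$$c\,\exp\!\big[(\Delta E-\vartheta\,Fd\,c^{-1/D})/k_BT\big],$$
with $\vartheta$ a positive constant. The map thus lowers the activation barrier by an amount comparable to the work of the force over one trap spacing.

Such a term reaches unity when $\zeta^De^{2\vartheta\zeta}=\epsilon^DR$. For $1\ll R\le\epsilon^{-D}$, this happens at $c\asymp1/R$, the scale of the maximum found in Ref. [5]. For $R\to\infty$ at fixed $\epsilon$, it happens at
$$c\asymp(Fd/\Delta E)^D . \tag{11}$$
The concentration that an informed agent tolerates decays as a power of the depth. For the uninformed agent of Ref. [5], it decays exponentially.

Two remarks clarify the scope of these results. First, when $\langle\tau\rangle=\infty$, the starting site alone makes $\langle\mathcal T(x,0)\rangle$ infinite. Theorem 1(a) therefore describes typical landscapes, and cannot hold for the disorder average. Second, we do not determine the constants in Eqs. (9) and (10). Nor do we prove that the maximum of the density of change of Ref. [5] moves to the scale (11).

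***Conclusion—*** With a map, any nonzero force gives a positive velocity in a landscape of independent, identically distributed traps in dimension $D\ge2$, exactly when $\langle\Delta E^D\rangle<\infty$. For exponential depths, the glass transition then appears as a change from a linear response to a temperature-dependent power law. Memory and sensors of bounded range do not achieve this, so in the glass phase the map shortens long journeys by an unbounded factor.

---

## Supplemental Material

### S1. Paths in the vacant set

Let $r_i$, $i\in\mathbb Z^D$, be independent, identically distributed nonnegative integers. A site $j$ is *vacant* if $|j-i|\ge r_i$ for every $i$. Let $\operatorname{dist}$ be the graph distance within the vacant set. In this section, constants depend only on $D$.

**Lemma.** *There is $\delta(D)>0$ with the following property. If $\langle r^D\rangle\le\delta$, one can assign to each site $j$ a vacant site $\hat\jmath$ such that*
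$$\langle\operatorname{dist}(\hat\jmath,\hat\jmath')\rangle\le C|j-j'| .$$
*The assignment is a translation-covariant function of the radii and of independent stationary auxiliary randomness, which is included in the average.*

*Proof.* Let $K=2\cdot9^D+1$. We use nested partitions of $\mathbb Z^D$ into cubes of side $K^k$, called $k$-*blocks*. At each level, the $k$-blocks are grouped into $(k+1)$-blocks with an independent uniform offset. We condition on these partitions until the last paragraph of the proof.

The *children* of a block are the $K^D$ blocks of the level below that it contains. For a block $Q$, let $Q^+$ be the union of $Q$ and the $3^D-1$ blocks of the same level that touch it.

*Step 1: bad blocks are summably rare.* A $0$-block $\{i\}$ is *bad* if $r_i>0$. A $(k+1)$-block is bad if it has at least two bad children, or contains a site with $r_i>K^k$. Badness depends only on the radii inside the block. Its probability $p_k$ obeys a recursion of the type used in Ref. [16]:
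$$p_0\le\delta,\qquad p_{k+1}\le K^{2D}p_k^2+\eta_k,\qquad \eta_k=K^{(k+1)D}\,\mathbb P(r>K^k).$$
Here $\sum_k\eta_k\le2K^D\delta$. Choose $\delta\le K^{-3D}/8$. By induction $p_k\le K^{-2D}/2$, so $p_{k+1}\le p_k/2+\eta_k$ and
$$\sum_kp_k\le1. \tag{S1}$$

Call a $k$-block $Q$ *clear* if $Q^+$ contains no bad $k$-block. A site $j$ whose blocks are clear at all levels is vacant. Indeed, if $r_i>0$, take the least $k$ with $r_i\le K^k$. The $k$-block of $i$ is bad, so $|j-i|>K^k\ge r_i$.

*Step 2: paths between clear blocks.* Let $Q$ be a clear block of level at least 1. Each of the $3^D$ blocks forming $Q^+$ has at most one bad child. Hence at most $9^D$ children of $Q$ are not clear.

A *slice* of $Q$ is the set of its children with one prescribed coordinate. The *core* of $Q$ is the union of the slices that contain only clear children. In each direction, more than half of the slices belong to the core. The core is connected, because $D\ge2$ and slices of different directions meet. If two clear blocks share a face, their cores are adjacent, because they contain slices with the same transverse coordinate.

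Choose an *anchor* child in the core, by a fixed rule that depends only on which children are clear. The rule picks the central child when all are clear. Taking anchors repeatedly leads to a site $\hat Q\in Q$. For a $0$-block, $\hat Q$ is its only site.

A $k$-*link* is a pair $\omega=\{Q,Q'\}$ of $k$-blocks that share a face. When both are clear, we define a lattice path from $\hat Q$ to $\hat Q'$ recursively. For $k=0$, it is a single edge. For $k\ge1$, join the two anchors by a shortest chain of clear children of $Q$ and $Q'$, with a fixed rule for ties, and concatenate the paths of the links in this chain. Every site of the resulting path lies in $Q\cup Q'$, and its blocks of levels $0,\dots,k$ are clear.

Let $\Lambda(\omega)$ be the length of this path, with $\Lambda(\omega)=0$ if $Q$ or $Q'$ is not clear.

*Step 3: mean length.* The variable $\Lambda(\omega)$ depends only on the radii in $Q^+\cup Q'^+$. Let $q$ be any $k$-block. If $q$ lies in that set, then $\Lambda(\omega)$ vanishes when $q$ is bad. Otherwise $\Lambda(\omega)$ is independent of the state of $q$. In both cases,
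$$\langle\Lambda(\omega)\,\mathbb 1_{q\text{ bad}}\rangle\le p_k\langle\Lambda(\omega)\rangle . \tag{S2}$$

Now consider a $(k+1)$-link $\{Q,Q'\}$ of clear blocks. If $Q^+\cup Q'^+$ contains no bad $k$-block, its chain is the straight one between the central children, which has $K$ links. In any case, the chain uses each $k$-link in $Q\cup Q'$ at most once.

Let $\Lambda_k$ be the supremum of $\langle\Lambda(\omega)\rangle$ over $k$-links. A union bound and Eq. (S2) give $\Lambda_{k+1}\le(K+Cp_k)\Lambda_k$. By Eq. (S1),
$$\Lambda_k\le CK^k . \tag{S3}$$

*Step 4: the assignment.* Let $Q_k(j)$ be the $k$-block containing $j$. Let $h(j)$ be the least $h\ge0$ such that, for all $k\ge h$, the set $Q_{k+1}(j)^+$ contains no bad $k$-block. It is almost surely finite by Eq. (S1). For $k\ge h(j)$, all children of $Q_{k+1}(j)$ are clear, including $Q_k(j)$. Thus $\hat\jmath=\hat Q_{h(j)}(j)$ is well defined and vacant.

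It suffices to treat neighbors $j,j'$. By symmetry, consider the event $k=h(j)\ge h(j')$. If $k=0$, the distance is 1. If $k\ge1$, then $Q_k(j)^+$ contains a bad $(k-1)$-block $q$. If moreover $Q_k(j)=Q_k(j')$, then $h(j')=k$ and $\hat\jmath=\hat\jmath'$.

In the remaining case, we start from $\hat\jmath'$ and climb through the levels. For $l=h(j'),\dots,k-1$, join $\hat Q_l(j')$ to $\hat Q_{l+1}(j')$ using $l$-links inside $Q_{l+1}(j')$, whose children are all clear. Then follow the path of the link $\{Q_k(j'),Q_k(j)\}$. Every site used has clear blocks at all levels, and is therefore vacant. The total length is at most
$$Y_k=2\!\!\sum_{\substack{(k-1)\text{-links }\omega\\ \text{in }Q_k(j)\cup Q_k(j')}}\!\!\Lambda(\omega)\;+\;\mathbb 1_{Q_{k-1}(j')\text{ clear}}\sum_{l=0}^{k-2}\ \sum_{\substack{l\text{-links }\omega\\ \text{in }Q_{l+1}(j')}}\Lambda(\omega).$$
The indicator is allowed because the last sum is needed only if $h(j')\le k-2$, and then $Q_{k-1}(j')$ is clear.

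The second term of $Y_k$ depends only on the radii in $Q_{k-1}(j')^+$, and it vanishes if that set contains a bad $(k-1)$-block. The argument for Eq. (S2) therefore applies to both terms. With Eq. (S3),
$$\langle Y_k\mathbb 1_{q\text{ bad}}\rangle\le p_{k-1}\langle Y_k\rangle\le Cp_{k-1}K^k$$
for each of the $(3K)^D$ possible blocks $q$.

Finally, we average over the partitions. The event $Q_k(j)\ne Q_k(j')$ has probability $K^{-k}$. Hence $\langle\operatorname{dist}(\hat\jmath,\hat\jmath')\rangle\le1+C\sum_{k\ge1}p_{k-1}\le C$. ∎

### S2. Proof of Theorem 1(a) and of bound (U)

Let $(r,\lambda)$ satisfy the hypotheses of (U). Such a pair always exists. Indeed $\langle(\ln S_\ell)^D\rangle<\infty$, so by dominated convergence the radius (7) has $\langle r^D\rangle\to0$ as $\lambda\to\infty$.

Let $S(i)$ and $r_i$ be the sum and the radius of cell $i$. If $j$ is vacant, Eq. (3) gives
$$w(\ell j)\le C\ell^{-D}\sum_iS(i)\,e^{-\kappa|i-j|}\le C\ell^{-D}\lambda\sum_ie^{-\kappa|i-j|/2}\le C\ell^{-D}\lambda .$$

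Following the regularization method of first-passage percolation [6,7], set $\tilde{\mathcal T}(j,j')=\mathcal T(\ell\hat\jmath,\ell\hat\jmath')$. This family is stationary and subadditive. Applying Eqs. (4) and (6) along a shortest vacant path gives, respectively,
$$\tilde{\mathcal T}(j,j')\le C\ell\lambda\operatorname{dist}(\hat\jmath,\hat\jmath'), \tag{S4}$$
$$\tilde{\mathcal T}(j,j')\le C\ell^{2-D}\lambda\operatorname{dist}(\hat\jmath,\hat\jmath')+A(\ell\hat\jmath)+A(\ell\hat\jmath'). \tag{S5}$$

By Eq. (S4) and the Lemma, $\tilde{\mathcal T}$ is integrable. Kingman's theorem for nonnegative, integrable, stationary subadditive families [17] shows that $\tilde{\mathcal T}(nj,0)/n$ converges almost surely and in $L^1$. The limit is invariant under translation by $\ell j$.

For $x$ in cell $j$, the triangle inequality bounds $|\mathcal T(x,0)-\tilde{\mathcal T}(j,0)|$ by the round-trip times between $x$ and $\ell\hat\jmath$ and between $0$ and $\ell\hat0$. These are finite, and by stationarity they have only finitely many distinct laws. The difference is therefore tight as $x$ varies.

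It follows that the limit is also the limit in probability of $\mathcal T(n\ell j,0)/n$. It is thus a function of the landscape alone, and does not depend on $(r,\lambda)$. By ergodicity it is a constant, which we write $\ell\mu(j)$.

The function $\mu$ is homogeneous and subadditive, and has the lattice symmetries. Every hop costs at least 1, so $\mu(j)\ge|j|$. Hence $\mu$ extends to a norm.

Equation (S4) also gives $\langle|\tilde{\mathcal T}(j,0)-\tilde{\mathcal T}(j',0)|\rangle\le C\ell\lambda|j-j'|$. For any $\eta>0$, every large $j$ is within $\eta|j|$ of a multiple of one of finitely many lattice vectors. Therefore $\langle|\tilde{\mathcal T}(j,0)-\ell\mu(j)|\rangle=o(|j|)$. Together with tightness, this proves Theorem 1(a).

In Eq. (S5), the laws of the $A$ terms do not depend on the sites. By the Lemma and Markov's inequality, the distance is at most $C|j-j'|$ with probability at least $1/2$. Taking $j=nu_1$, $j'=0$ and $n\to\infty$ gives $\ell\mu(u_1)\le C\ell^{2-D}\lambda$, which is (U). ∎

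### S3. Proof of bound (L)

*Step 1: no policy can avoid a nearby site.* Let $\mathrm P^0$ be the law of the simple random walk. We claim that every policy satisfies
$$\mathrm P_x(X_n=z)\ge\mathrm P^0_x(X_n=z)\,\exp\!\left(-\epsilon|z-x|-2\epsilon\sqrt n-n\epsilon^2/2\right). \tag{S6}$$
After conditioning on its extra randomness, the policy chooses each action $a_k$ as a function of $X_0,\dots,X_k$. Write $\xi_k=X_{k+1}-X_k$. The density of the law of its first $n$ hops with respect to $\mathrm P^0_x$ is
$$(2D/Z)^n\exp\Big(\epsilon\sum_{k<n}a_k\cdot\xi_k\Big),\qquad\text{with } Z/2D\le\cosh\epsilon\le e^{\epsilon^2/2}.$$

Under $\mathrm P^0_x(\,\cdot\mid X_n=z)$, the hops are exchangeable and have a fixed sum. The conditional mean of $\xi_k$ given the past is therefore $(z-X_k)/(n-k)$, the average of the last $n-k$ hops. This average has mean $(z-x)/n$. Its variance, summed over coordinates, is at most $1/(n-k)$, because exchangeable variables with a fixed sum have nonpositive covariances.

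Hence the conditioned mean of $a_k\cdot\xi_k$ is at least $-|z-x|/n-(n-k)^{-1/2}$. Summing over $k$ and applying Jensen's inequality gives Eq. (S6).

Tile the lattice by cubes $B$ of side $L$, and define $B^+$ as in S1. Call $B$ *heavy* if $\sum_{z\in B}\tau_z\ge\lambda$. Let $N=4DL\ell$. We use the standard Gaussian lower bound [18]
$$\mathrm P^0_x(X_n=z)\ge C^{-1}n^{-D/2}e^{-C|z-x|^2/n},$$
valid when $n\ge1$ and $n-|z-x|$ is nonnegative and even.

For $x\in B^+$ and $z\in B$ we have $|z-x|\le2DL$. So for each $n\in[N/2,N)$ of the right parity, Eq. (S6) gives $\mathrm P_x(X_n=z)\ge\ell^{-D}e^{-CL/\ell}$. If $B$ is heavy, every policy thus satisfies
$$\mathrm E_x\sum_{k<N}\tau_{X_k}\ge N\ell^{-D}e^{-CL/\ell}\lambda,\qquad x\in B^+. \tag{S7}$$

Let $\mathcal H$ be the set of heavy cubes $B$ such that $B^+$ is at distance more than $N$ from the target $0$. Let $G=\bigcup_{B\in\mathcal H}B^+$. Now start the walk from an arbitrary site $x$. Apply Eq. (S7), conditionally on the past, at every $n<H_0$ with $X_n\in G$. The following $N$ hops precede $H_0$, and each hop is counted at most $N$ times. Therefore
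$$\mathrm E_x\sum_{n<H_0}\tau_{X_n}\ge\ell^{-D}e^{-CL/\ell}\lambda\ \mathrm E_x\#\{n<H_0:X_n\in G\}. \tag{S8}$$

*Step 2: every policy spends many hops in $G$.* Consider self-avoiding chains of $n$ adjacent cubes that start at the cube of the origin. The probability that some such chain has at least $n/2$ cubes that are not heavy is at most $(2D)^n2^n\delta^{n/2}$. This is summable if $\delta\le(8D)^{-2}$.

Only finitely many heavy cubes lie outside $\mathcal H$. So almost surely, for all large $|x|$, every lattice path from $x$ to $0$ visits at least $|x|/3L$ cubes of $\mathcal H$. We may assume that the policy reaches $0$ almost surely, since its cost is otherwise infinite.

Suppose the walk first enters $B\in\mathcal H$ at $y$. It remains in $B^+$ while its Euclidean distance from $y$ is less than $L$. During that period, the squared distance increases on average by at most $1+2vL$ per hop. By optional stopping, the period lasts on average at least $L^2/(1+2vL)\ge L\ell/C$ hops.

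Each site lies in at most $3^D$ of the sets $B^+$. The expected count in Eq. (S8) is therefore at least $\ell|x|/C$. Taking the infimum over policies and letting $x=nu_1$ with $n\to\infty$ proves (L). ∎

### S4. Proof of Theorem 1(b) and (c)

Under any policy, each hop has probability at least $p_*=e^{-\epsilon}/Z$.

*(b)* Any two sites $x,z\ne0$ are joined by a path of length at most $|z-x|+2$ that avoids $0$. Hence
$$\mathcal T(x,0)\ge\sup_{z\ne0}\ p_*^{|z-x|+2}\,\tau_z .$$
If $\langle\Delta E^D\rangle=\infty$, then $\sum_z\mathbb P(\ln\tau_z>M|z|)=\infty$ for every $M$. Take $M>\ln(1/p_*)$. By the second Borel–Cantelli lemma, the supremum is almost surely infinite. ∎

*(c)* For a policy of range $\varrho$, list the distinct sites $z_1,z_2,\dots$ in the order in which they come into range, with a fixed rule for ties. Each $z_i$ is determined by the depths revealed earlier and by independent randomness. Under the joint law of the landscape and the walk, the $\tau_{z_i}$ are therefore independent copies of $\tau$.

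Let $|x|>2\varrho$ and $n=\lfloor|x|/2\rfloor$. The sites $z_1,\dots,z_n$ are all revealed by the time the walk has visited $n$ distinct sites. That time is almost surely finite, and until then the walk is farther than $\varrho$ from the target.

Once $z_i$ is revealed, the walk reaches it before the target with conditional probability at least $p_*^{\varrho}$, whatever the landscape. In each landscape, the MFPT is thus at least
$$p_*^{\varrho}\ \mathrm E_x\sum_{i\le n}\tau_{z_i}.$$

If $\langle\tau\rangle=\infty$, then for every $M$ the event $\sum_{i\le n}\tau_{z_i}\ge Mn$ has joint probability tending to 1. With $\mathbb P$-probability tending to 1, its conditional probability given the landscape is then at least $1/2$. In those landscapes the MFPT is at least $p_*^\varrho Mn/2$. Since $M$ is arbitrary, the claim follows. ∎
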